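# The Limits of Coordination under Nonlinear and Asymmetric Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of the inefficiency of equilibrium a central authority can remove when the cost map $F$ is non-separable, nonlinear and asymmetric. Suppose that $F$ is a nonnegative constant plus nonnegative homogeneous terms of degree at most $d$, each with a positive semidefinite Jacobian whose degree of asymmetry is at most $c^2$. We show that the toll $\nabla F(x)x$ keeps every equilibrium within an explicit factor $R(c,d)$, of order $d^{1-1/c^2}$, of the system optimum. This toll charges users for the externality they suffer rather than the one they impose.

The factor is exactly optimal in the worst case over this class. It cannot be improved by tolls that are independent of the feasible set, by a polynomial-time algorithm with full control of the traffic (unless P = NP), or with subexponentially many observations of the costs along feasible flows. For every $c>1$, the worst equilibrium under marginal cost tolls has unbounded ratio, and it can be exponentially bad in $d$ even for polynomial costs. We also treat a larger class with no homogeneity, in which the asymmetry bound is imposed on $F(x)+\nabla F(x)x$. There, for fixed $c>1$ and large $d$, the optimal factor is $d^{\sqrt{1-1/c^2}}$ up to logarithms.

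**Keywords:** Traffic Equilibrium, Price of Anarchy, Tolls, Asymmetric Costs, Hardness of Approximation.

## 1 Introduction

The price of anarchy compares the total cost of an equilibrium with that of a system optimum. For separable arc costs it was determined by Roughgarden and Tardos [19] and Roughgarden [18]; for polynomials of degree $d$ it is of order $d/\ln d$. Chau and Sim [4] treated symmetric non-separable costs. Perakis [16] treated asymmetric costs, using Hammond's degree of asymmetry $c^2$ [9] and a measure of nonlinearity. Further bounds for non-separable costs appear in [5], [10] and [12].

Such bounds are read as the value of coordination. This reading presumes that an authority could reach the optimum, and the classical instrument for doing so is the marginal cost toll [2], [6]. That toll works whenever the total cost is convex, as it is for separable polynomial costs and for monotone affine costs. When costs are both nonlinear and asymmetric, the total cost need not be convex. Netter [14] observed long ago that marginal cost pricing can have several equilibria when traffic types interact. We determine how much is lost, and what an authority should do instead.

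The closest result in spirit is that of Paccagnan and Gairing [15]. For atomic games with separable costs, they prove that suitable taxes match the best polynomial-time approximation factor. Their obstacle is the indivisibility of the players, whereas our flows are divisible. Brown and Marden [3] study tolls that do harm because users differ in price sensitivity, whereas our users all value money alike.

Throughout, $1\le c\le\infty$ and $\rho=\sqrt{1-1/c^2}$. Let $0\le\alpha\le\beta$ be determined by
$$\alpha+\beta=d+1,\qquad \alpha\beta=\rho^2 d,$$
and, with $0^0=1$, put
$$R(c,d)=\frac{(d+1)^{d+1}}{\alpha^{\alpha}\,\beta^{\beta}}. \tag{1}$$
Our contributions are as follows.

1. We consider sums of nonnegative homogeneous terms, each of degree at most $d$ and asymmetry at most $c^2$. The **transposed toll** $\nabla F(x)x$ guarantees the factor $R(c,d)$ on every feasible set (Theorem 1).

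2. This factor is **exactly optimal** on the class, for all $c>1$ and $d\ge1$. An authority cannot improve it if it lacks knowledge of the feasible set, knowledge of the costs, or (assuming P ≠ NP) superpolynomial time. For polynomials with nonnegative coefficients and integer $d\ge3$, the first and last of these lower bounds hold up to a factor of 11 (Theorem 2).

3. We drop homogeneity and assume only a growth bound on the total cost, together with nonnegativity and bounded asymmetry of $F(x)+\nabla F(x)x$. For fixed $c>1$ and large $d$, the **optimal exponent changes** from $\rho^2$ to $\rho$. An averaged transposed toll attains it (Theorems 3 and 4).

4. For every $c>1$, the **marginal cost toll** $\nabla F(x)^\top x$ has no finite guarantee on the first class. With polynomial costs on two parallel arcs, it can create an equilibrium exponentially more costly than the untolled one (Theorem 5).

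Section 2 describes the coordination problem. Sections 3 and 4 prove the bounds and their tightness for the two classes. Section 5 treats marginal cost tolls.

## 2 The Coordination Problem

### 2.1 Network Equilibrium with Tolls

Let $K\subset\mathbb R^n_+$ be a nonempty compact convex set of feasible arc flows, and let $F:\mathbb R^n_+\to\mathbb R^n_+$ give the arc costs. The total cost is $Z(x)=F(x)^\top x$, and $Z_s=\min_K Z$. A toll is a map $\tau:\mathbb R^n_+\to\mathbb R^n$. A flow $y\in K$ is a tolled equilibrium if
$$(F(y)+\tau(y))^\top(x-y)\ge0\quad\text{for all }x\in K.$$
Tolls are transfers and do not enter $Z$.

The marginal cost toll on arc $i$ is $\sum_j x_j\,\partial_iF_j(x)$, the delay that a user of $i$ causes to others. The transposed toll is $\sum_j x_j\,\partial_jF_i(x)$, which measures the effect of others on that user. The two agree when the Jacobian is symmetric. Under the transposed toll, users face
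$$T(x)=\frac{d}{dr}\Big[rF(rx)\Big]_{r=1}=F(x)+\nabla F(x)x. \tag{2}$$
The first expression also defines $T$ on the boundary of the orthant.

### 2.2 Three Central Authorities

We consider three authorities, each with one limitation.

**(A)** The authority knows $F$ but not $K$, and chooses any toll. It guarantees $\Gamma$ if, for every $K$, every tolled equilibrium costs at most $\Gamma Z_s$.

**(B)** The authority knows $F$ and $K$ and dictates the flow, but must compute it in polynomial time. It guarantees $\Gamma$ if the flow always costs at most $\Gamma Z_s$. Lower bounds for (B) assume P ≠ NP.

**(C)** The authority knows $K$, dictates the flow and has unlimited computing power. It learns $F$ only through $2^{o(n)}$ adaptive queries. A query names a feasible flow and returns $F$ and $\nabla F$ on the ray through it. The authority guarantees $\Gamma$ if its flow costs at most $\Gamma Z_s$ with probability at least $1/2$.

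One inequality gives upper bounds for all three.

**Lemma 1.** *Suppose that a toll satisfies*
$$Z(y)+(F(y)+\tau(y))^\top(x-y)\le\Gamma Z(x)\quad\text{for all }x,y\ge0. \tag{3}$$
*Then every tolled equilibrium costs at most $\Gamma Z_s$.*

*Suppose also that $K$ is a rational polytope of diameter $D$, on which $Z$ is $L$-Lipschitz, and let $0<\delta<1$. Then the ellipsoid method finds a flow of cost at most $\Gamma(Z_s+\delta LD)$. The number of steps is polynomial in $\ln(1/\delta)$ and the encoding length of $K$, and each step evaluates $Z$ and $F+\tau$ at no more than one feasible flow.*

**Proof:** For the first claim, take $x$ in (3) to be an optimum $x_s$.

For the second, run the ellipsoid method [8] in the affine hull of $K$. At an infeasible center, cut with a violated constraint. At a feasible center $y$, retain the half-space $(F(y)+\tau(y))^\top(x-y)\le0$; if this cut is trivial, $y$ is an equilibrium and we stop. After polynomially many steps the ellipsoid has less volume than $(1-\delta)x_s+\delta K$. Some point $x$ of that set was therefore removed at a feasible center $y$, and (3) gives $Z(y)\le\Gamma Z(x)\le\Gamma(Z_s+\delta LD)$. Output the best feasible center. □

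## 3 A Bound for Sums of Homogeneous Costs

From now on we write $p=d+1$.

### 3.1 The Measure of Asymmetry

**Definition 1.** Write a square matrix as $G=S+W$, with $S$ symmetric and $W$ skew-symmetric. We say that $G\in\mathcal A(c)$ if $S\succeq0$ and
$$(v^\top Ww)^2\le(c^2-1)(v^\top Sv)(w^\top Sw)\quad\text{for all }v,w.$$
For $c=\infty$ we require only $S\succeq0$.

If $S\succ0$, then $G^\top S^{-1}G=S+W^\top S^{-1}W$. So the definition says that the degree of asymmetry $\|S^{-1}G\|_S^2$ of [9], [16] is at most $c^2$.

**Lemma 2.** *The set $\mathcal A(c)$ is a convex cone. It contains the symmetric positive semidefinite matrices and is closed under $G\mapsto D^\top GD$. Every $2\times2$ matrix $G\in\mathcal A(c)$ satisfies*
$$\det G\ge0,\qquad (G_{12}-G_{21})^2\le4\rho^2\det G. \tag{4}$$
*Conversely, (4) and $G_{11}>0$ imply $G\in\mathcal A(c)$.*

**Proof:** Closure under sums follows from the Cauchy–Schwarz inequality, and the other closure properties are immediate.

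In dimension two we have $\det G=\det S+W_{12}^2$ and $v^\top Ww=W_{12}\det[v\ w]$. Also $(v^\top Sv)(w^\top Sw)\ge\det S\,\det[v\ w]^2$, with equality for orthonormal eigenvectors of $S$. For finite $c$, the inequality of Definition 1 is therefore $W_{12}^2\le(c^2-1)\det S$, which is equivalent to $W_{12}^2\le\rho^2\det G$. For $c=\infty$, the latter says $\det S\ge0$. Finally, (4) implies $\det S\ge0$, so $S\succeq0$ when $G_{11}>0$. □

**Definition 2.** A *term of degree* $k>0$ is a continuous map $H:\mathbb R^n_+\to\mathbb R^n_+$ with $H(rx)=r^kH(x)$ for $r\ge0$, which is $C^1$ in the open orthant and has $\nabla H\in\mathcal A(c)$ there. For $d\ge1$, the class $\mathcal H(c,d)$ consists of all finite sums
$$F=b+\sum_jH_j,$$
where $b\ge0$ is constant and $H_j$ is a term of degree $d_j\le d$.

The class contains all separable polynomial costs of degree at most $d$ with nonnegative coefficients. It also contains the usual travel times with interactions, $F_i(x)=b_i+(\sum_j\gamma_{ij}x_j)^d$ with $b_i,\gamma_{ij}\ge0$, whenever their Jacobian lies in $\mathcal A(c)$. By homogeneity the transposed toll is $\sum_jd_jH_j$. It is nonnegative, requires no cross-derivatives, and leaves the tolled map monotone.

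We will repeatedly use the following description of homogeneous maps on two arcs.

**Lemma 3.** *Let $(P,Q)$ be $C^1$ on $\mathbb R^2_+\setminus\{0\}$ and homogeneous of degree $d>0$, with $z(s,t)=sP+tQ>0$. On the segment $(s,t)=(1-u,u)$, put $\varphi=\ln z$ and $v=(Q-P)/z$, so that*
$$P=z\,(1-uv),\qquad Q=z\,(1+(1-u)v).$$
*The Jacobian lies in $\mathcal A(c)$ everywhere if and only if, for $0\le u\le1$,*
$$\kappa:=v'+v^2\ge0,\qquad(\varphi'-pv)^2\le4\rho^2d\,\kappa. \tag{5}$$

**Proof:** By homogeneity it suffices to consider the Jacobian $J$ on the segment. Use the basis $w=(1-u,u)$, $e=(-1,1)$. Euler's identity gives $Jw=d\,(P,Q)$, and differentiation gives $z'=zv+w^\top Je$. Hence
$$\begin{pmatrix}w^\top Jw&w^\top Je\\ e^\top Jw&e^\top Je\end{pmatrix}=\begin{pmatrix}dz&z'-zv\\ dzv&(zv)'\end{pmatrix}.$$
The determinant is $dz^2\kappa$, and the off-diagonal entries differ by $z(\varphi'-pv)$. Apply Lemma 2. □

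### 3.2 The Bound

**Theorem 1.** *For every $F\in\mathcal H(c,d)$, the transposed toll satisfies (3) with $\Gamma=R(c,d)$. In particular, every tolled equilibrium on every feasible set costs at most $R(c,d)\,Z_s$.*

The proof rests on a Hölder inequality. It plays the part that the Cauchy–Schwarz estimate $x^\top Gy\le c\|x\|_S\|y\|_S$ plays in [16].

**Lemma 4.** *Let $H$ be a term of degree $d>0$. For all $x,y\ge0$,*
$$\big(H(y)^\top x\big)^{d+1}\le R(c,d)\,\big(H(x)^\top x\big)\big(H(y)^\top y\big)^d. \tag{6}$$
*Moreover, $R(c,d)\ge1$, and $R(c,d)$ is nondecreasing in $d$.*

**Proof:** By continuity we may assume that $x$ and $y$ are strictly positive. For $\varepsilon>0$ let
$$P=H(sx+ty)^\top x+\varepsilon(s+t)^d,\qquad Q=H(sx+ty)^\top y+\varepsilon(s+t)^d.$$
By Lemma 2 this map has Jacobian in $\mathcal A(c)$, so (5) holds. The functions $f=1-uv=P/z$ and $g=1+(1-u)v=Q/z$ are positive on $[0,1]$. Define
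$$a=ug,\qquad X=fg,\qquad Y=u(1-u)\kappa,\qquad\Psi=\varphi+p\ln f=\ln(P^p/z^d).$$
Then $1-a=(1-u)f$. Direct computation gives, for $0<u<1$,
$$a'=X+Y,\qquad\kappa=\frac{XY}{a(1-a)},\qquad\Psi'=(\varphi'-pv)-\frac{pY}{1-a}.$$
In particular, $a$ increases from $0$ to $1$. Let $w=w(a)\ge0$ solve
$$w(w+p)=\rho^2d\,\frac{1-a}{a}. \tag{7}$$
By (5) and the arithmetic–geometric mean inequality,
$$\Psi'\le\frac{2\sqrt{w(w+p)XY}-pY}{1-a}\le\frac{wX+(w+p)Y-pY}{1-a}=\frac{w(a)}{1-a}\,a'.$$
Therefore
$$\Psi(1)-\Psi(0)\le I:=\int_0^1\frac{w(a)}{1-a}\,da.$$

If $\rho=0$, then $I=0=\ln R(c,d)$. Otherwise (7) gives
$$1-a=\frac{w(w+p)}{(w+\alpha)(w+\beta)}.$$
Changing variables from $a$ to $w$, we obtain
$$I=\int_0^\infty w\,\frac{d}{dw}\ln(1-a)\,dw=\int_0^\infty\Big(\frac{\alpha}{w+\alpha}+\frac{\beta}{w+\beta}-\frac{p}{w+p}\Big)dw=\ln R(c,d).$$
Now
$$e^{\Psi(0)}=H(x)^\top x+\varepsilon,\qquad e^{\Psi(1)}=\frac{(H(y)^\top x+\varepsilon)^p}{(H(y)^\top y+\varepsilon)^d}.$$
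Letting $\varepsilon\to0$ proves (6).

Finally, $I\ge0$, and (7) can be written as $w+w(w+1)/d=\rho^2(1-a)/a$. So $w(a)$, and hence $I$, is nondecreasing in $d$. □

**Proof of Theorem 1:** Write $R=R(c,d)$, and let $H$ be a term of degree $k\le d$. Lemma 4 and the weighted arithmetic–geometric mean inequality give
$$(k+1)H(y)^\top x\le R\,H(x)^\top x+k\,H(y)^\top y.$$
Equivalently,
$$H(y)^\top y+(k+1)H(y)^\top(x-y)\le R\,H(x)^\top x. \tag{8}$$
The constant $b$ satisfies (8) with $k=0$, because $R\ge1$. Summing over the terms gives (3). □

We record some special cases.

**(a) Symmetric terms.** We have $R(1,d)=1$, which recovers the classical theorem on marginal cost tolls.

**(b) Monotone terms of arbitrary asymmetry.** We have $R(\infty,d)=(d+1)^{d+1}/d^d$.

**(c) Quartic costs.** For $d=4$ and $c^2=1.1,\ 2,\ 4,\ \infty$, the factor is approximately $1.47,\ 4.42,\ 7.54,\ 12.21$.

**(d) Large degree.** Let $c>1$. The polynomial $\xi^2-p\xi+\rho^2d$ is nonpositive at $\xi=\rho^2$, so $\alpha\le\rho^2$. Also $(p/\beta)^\beta\le e^\alpha$, and $(ep/\alpha)^\alpha$ increases with $\alpha$ on $(0,p]$. Hence
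$$R(c,d)\le\big(e(d+1)/\rho^2\big)^{\rho^2}. \tag{9}$$
For fixed finite $c$, this has a smaller exponent than the untolled price of anarchy, which is at least of order $d/\ln d$ by [18].

### 3.3 Tightness of the Bound

**Theorem 2.** *Let $1<c\le\infty$, $d\ge1$ and $\varepsilon>0$.*

*(i) None of the authorities (A), (B), (C) guarantees $R(c,d)-\varepsilon$ on $\mathcal H(c,d)$.*

*(ii) Let $d\ge3$ be an integer. Neither (A) nor (B) guarantees $((d+2)/4)^{\rho^2}-\varepsilon$ on the members of $\mathcal H(c,d)$ that are homogeneous polynomial maps with nonnegative coefficients.*

By (9), the constants in (i) and (ii) differ by a factor of at most $(4e/\rho^2)^{\rho^2}\le4e<11$.

We start from an example on two arcs and lift it to many arcs, so that concentrated flows are cheap and dispersed flows are expensive.

A *seed* is a map $(P,Q)$, continuous on $\mathbb R^2_+$ and $C^1$ off the origin, such that $P\ge Q\ge0$, $P(0)=Q(0)$, and $z=sP+tQ>0$ off the origin. Its *gap* is $z(0,1)/z(1,0)$.

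Let $m\in\{1,2\}$, and let $\sigma(x)$ be a positive multiple of $(\sum_ix_i)^m$. Let $\mu$ be convex, nondecreasing, homogeneous of degree $m$ and $C^2$ on $\mathbb R^n_+\setminus\{0\}$, with $0\le\mu\le\sigma$. The corresponding *lift of order $m$* is
$$F=Q\,\nabla\sigma+(P-Q)\,\nabla\mu,\qquad\text{with }P,Q\text{ evaluated at }(\mu,\sigma-\mu). \tag{10}$$

**Lemma 5.** *A lift is nonnegative, is $C^1$ off the origin, and extends continuously to the origin. Its total cost is $m\,z(\mu,\sigma-\mu)$. If the seed has Jacobian in $\mathcal A(c)$, so does the lift. If the seed is homogeneous of degree $k$, the lift is homogeneous of degree $m(k+1)-1$.*

**Proof:** Let $J$ be the Jacobian of the seed and $D$ that of $x\mapsto(\mu,\sigma-\mu)$. Then
$$\nabla F=D^\top JD+Q\,\nabla^2\sigma+(P-Q)\,\nabla^2\mu.$$
The last two matrices are symmetric positive semidefinite, so Lemma 2 applies. Near the origin, $\nabla\mu$ is bounded and $P-Q\to0$, which gives continuity. The remaining claims follow from (10) and Euler's identity. □

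We also use *assemblies* of a lift $F$. These are the maps
$$x\mapsto\sum_v w_v\,B_v^\top F(B_vx),$$
with weights $w_v>0$ and nonzero nonnegative matrices $B_v$. By Lemma 2, if the lift is a term, then each assembly is a term of the same degree. In the instances for (B), the lift is a fixed map in a constant number of variables, and the input lists the network and the rational data $w_v,B_v$.

**Lemma 6.** *Suppose that a class of costs contains all lifts of order $1$ of a seed with gap $\Gamma$, together with their assemblies. Then none of (A), (B), (C) guarantees $\Gamma-\varepsilon$ on the class, for any $\varepsilon>0$.*

*For (A) and (B) it suffices that, for one $m\in\{1,2\}$, the class contain the lifts with $\sigma=(\sum_ix_i)^m$ and $\mu=\|x\|_2^m$, together with their assemblies.*

**Proof:** Let $F_N$ be the lift just specified, in dimension $N$. On the unit simplex its total cost is $\zeta(\|x\|_2)$, where $\zeta(s)=m\,z(s^m,1-s^m)$. The function $\zeta$ is positive, continuous and independent of $N$. Scaling all costs does not affect ratios, so we normalize $\zeta(0)=1$ and $\zeta(1)=1/\Gamma$.

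*Authority (A).* Fix any toll for $F_N$. Let $y=(1/N,\dots,1/N)$ and $C=F_N(y)+\tau(y)$, and let $C_j$ be a largest coordinate of $C$. Take $N$ groups of users, each of size $1/N$, where group $i$ may use arc $i$ or arc $j$. Every feasible $x$ has $x_i\le1/N$ for $i\ne j$, so
$$C^\top(x-y)=\sum_{i\ne j}(C_j-C_i)(1/N-x_i)\ge0.$$
Thus $y$ is a tolled equilibrium, of cost $\zeta(N^{-1/2})$. Sending everyone to arc $j$ costs $1/\Gamma$. The ratio of these costs tends to $\Gamma$ as $N\to\infty$.

*Authority (B).* We reduce from Label Cover, following the approach of [7] and [15]. An instance is a bipartite graph $(U,V,E)$ without isolated vertices, with a map $\pi_e:[L]\to[N]$ for each edge. A labeling $\ell$ satisfies $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$. By [1] and [17], for every $\delta>0$ there are constants $L,N$ for which it is NP-hard to distinguish two cases:

- some labeling satisfies all edges;
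- every labeling satisfies at most $\delta|E|$ edges.

Since $\zeta$ does not depend on $N$, we can first choose $\delta$ so that
$$(1-\sqrt\delta)\min_{0\le s\le\delta^{1/4}}\zeta(s)>1-\varepsilon/\Gamma. \tag{11}$$

Give each $u\in U$ a bundle of $L$ parallel arcs. Join the bundles in series and route one unit through them. For $v\in V$ of degree $n_v$, put $w_v=n_v/|E|$ and
$$(B_vx)_i=\frac1{n_v}\sum_{e=(u,v)}\ \sum_{l:\,\pi_e(l)=i}x_{u,l}.$$
For feasible $x$, each $B_vx$ lies in the unit simplex. So the assembly of $F_N$ has total cost $Z(x)=\sum_vw_v\,\zeta(\|B_vx\|_2)$.

Let $M(x)=\sum_vw_v\|B_vx\|_\infty$. This is the expected fraction of satisfied edges when each $u$ draws its label from $x_u$ and each $v$ takes the index of a largest coordinate of $B_vx$. In the second case, therefore, $M(x)\le\delta$ for every feasible $x$.

In either case, $M(x)\le\delta$ implies $Z(x)>1-\varepsilon/\Gamma$. Indeed, by Markov's inequality, vertices of total weight at least $1-\sqrt\delta$ then satisfy $\|B_vx\|_2^2\le\|B_vx\|_\infty\le\sqrt\delta$, and (11) applies.

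In the first case, a satisfying labeling makes every $B_vx$ a coordinate vector, so $Z_s\le1/\Gamma$. An algorithm with guarantee $\Gamma-\varepsilon$ must then return a flow with $M(x)>\delta$. Computing $M$ on its output distinguishes the two cases.

*Authority (C).* Here $m=1$. Choose $0<\delta<1/3$ with $\zeta(2\delta)>1-\varepsilon/\Gamma$, and let $N=\lceil2/\delta\rceil$. Route one unit through $k$ bundles of $N$ parallel arcs in series, so that $n=kN$.

Let $h$ be a smooth convex function with $h=2\delta$ on $[0,\delta]$ and $h(\theta)=\theta$ on $[3\delta,1]$. It is obtained by mollifying $\max(2\delta,\theta)$. For a path with incidence vector $\chi$, put
$$\sigma=\frac1k\sum_ix_i,\qquad\theta=\frac{\chi^\top x}{k\sigma},\qquad\mu=\sigma h(\theta).$$
The function $\mu$ is convex, being a perspective of $h$, and $0\le\mu\le\sigma$. Its gradient is $(h-\theta h')\nabla\sigma+h'\chi/k$. This is nonnegative, because $h'\ge0$ and $h-\theta h'$ decreases to zero. So we may form the lift (10). A feasible flow costs $\zeta(h(\theta))$, and the path $\chi$ costs $1/\Gamma$.

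On the cone $\theta<\delta$, this lift agrees with the lift $F_0$ defined by $\mu=2\delta\sigma$, which does not depend on $\chi$. Choose $\chi$ uniformly at random. For a fixed feasible flow, $\theta$ is an average of $k$ independent variables in $[0,1]$, each of mean $1/N\le\delta/2$. Hoeffding's inequality gives $\Pr(\theta\ge\delta)\le e^{-k\delta^2/2}$.

Fix the random choices of an algorithm making $q$ queries, and run it on $F_0$. With probability at least $1-(q+1)e^{-k\delta^2/2}$ over $\chi$, its queries and its output all have $\theta<\delta$. It then behaves identically on the true costs, and its output costs $\zeta(2\delta)>(\Gamma-\varepsilon)Z_s$. Success with probability $1/2$ therefore needs $2^{\Omega(n)}$ queries. □

**Proof of Theorem 2:** By Lemmas 5 and 6, it remains to construct seeds.

*(i)* Put $\gamma=\alpha\beta/p^2$, $L_1=\beta s/p+t$ and $L_2=\alpha s/p+t$. Define
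$$P=(\gamma s+t)\,L_1^{\beta-1}L_2^{\alpha-1},\qquad Q=t\,L_1^{\beta-1}L_2^{\alpha-1}.$$
Since $\alpha>0$, this is a seed, homogeneous of degree $d$. We have $L_1L_2=\gamma s^2+st+t^2$, so $z=L_1^\beta L_2^\alpha$ and the gap is $R(c,d)$.

On the segment $s=1-u$, $t=u$, write $\Pi=L_1L_2=1-s+\gamma s^2$. Then
$$v=-\frac{\gamma s}{\Pi},\qquad\kappa=\frac{\gamma}{\Pi^2},\qquad\varphi'=\frac{p\gamma(2-s)}{\Pi}.$$
Hence $(\varphi'-pv)^2=4p^2\gamma\kappa=4\rho^2d\,\kappa$. By Lemma 3, the Jacobian lies in $\mathcal A(c)$.

*(ii)* Let $k=\lfloor(d-1)/2\rfloor$. For $0\le i\le k$ put $a_i=(i+2)^{\rho^2}$ and $b_i=r_ia_i$, where $r_i=1-\rho^2/(i+1)$ for $i<k$ and $r_k=1$. Define
$$P=\sum_{i=0}^k\binom ki a_i\,s^{k-i}t^i,\qquad Q=\sum_{i=0}^k\binom ki b_i\,s^{k-i}t^i.$$
This is a seed with gap $((k+2)/2)^{\rho^2}\ge((d+2)/4)^{\rho^2}$. Its Jacobian is a nonnegative combination of the matrices
$$\begin{pmatrix}a_i&a_{i+1}\\ b_i&b_{i+1}\end{pmatrix},\qquad0\le i<k.$$

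Put $j=i+1$ and $g=a_{i+1}/a_i\ge1$. Since $r_{i+1}-r_i\ge\rho^2/(j(j+1))$, condition (4) for the $i$-th matrix follows from
$$\frac{g-r_i}{\sqrt g}<\frac{2\rho^2}{\sqrt{j(j+1)}}. \tag{12}$$
Convexity of $\sinh$ on $[0,\infty)$ gives
$$\frac{g-1}{\sqrt g}=2\sinh\Big(\frac{\rho^2}{2}\ln\frac{j+2}{j+1}\Big)\le\frac{\rho^2}{\sqrt{(j+1)(j+2)}}.$$
Also $(1-r_i)/\sqrt g\le\rho^2/j$. So (12) follows from
$$\sqrt{j/(j+2)}+\sqrt{(j+1)/j}<2.$$
For $j=1$ the left side is $1.991\ldots$. For $j\ge2$ the two radicands are distinct and have sum at most $2$, so the inequality holds by concavity of the square root.

Now take the lift of order $2$ with $\mu=\sum_ix_i^2$ and $\sigma-\mu=\sum_{i\ne l}x_ix_l$. It equals $P\nabla\mu+Q\nabla(\sigma-\mu)$, so it has nonnegative coefficients, and its degree is $2k+1\le d$. Because (12) is strict, the coefficients can be made rational with an arbitrarily small change in the gap. □

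**Remarks:**

1. The lower bounds for (B) and (C) use series-parallel networks with a single origin-destination pair.

2. The optimal toll is not unique. Let $F=b+H$, with $H$ a single term of degree $d$, and let users face $b+\lambda H$, where $p/R\le\lambda\le p$. At an equilibrium $y$, inequality (8) gives
$$Z(y)\le R\,H(x)^\top x+(p/\lambda)\,b^\top x+(1-p/\lambda)\,b^\top y\le R\,Z(x)$$
for every feasible $x$. If $R(c,d)\ge d+1$, we may take $\lambda=1$. For such costs, *none of the three authorities improves on the worst case of doing nothing*. This happens, for example, when $d=4$ and $c^2=4$.

3. The class $\mathcal H(c,1)$ contains nonlinear maps. So part (i) does not conflict with the convexity of $Z$ for monotone affine costs.

## 4 A Bound for General Nonlinear Costs

### 4.1 A Measure of Nonlinearity

For a separable latency $\ell$, marginal cost tolls work under the usual assumption that $x\ell(x)$ is convex, that is, that $\ell+x\ell'$ is nondecreasing. We extend this assumption by bounding the asymmetry of the map $T$ in (2). We measure nonlinearity by the elasticity of the total cost.

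**Definition 3.** For $d\ge1$, the class $\mathcal G(c,d)$ consists of the maps $F(x)=\int_0^1T(rx)\,dr$ such that:

- $T:\mathbb R^n_+\to\mathbb R^n_+$ is continuous;
- $T$ is $C^1$ in the open orthant, with $\nabla T\in\mathcal A(c)$ there;
- $T(x)^\top x\le(d+1)Z(x)$ for all $x\ge0$.

The integral formula is the inverse of (2). Since $\frac{d}{dr}Z(rx)=T(rx)^\top x$, the last condition gives
$$Z(rx)\le r^{p}Z(x)\quad\text{for }r\ge1. \tag{13}$$
Clearly $\mathcal H(c,d)\subset\mathcal G(c,d)$. Unlike the Jacobian similarity property used in [16], the definition makes no comparison between Jacobians at different points.

### 4.2 The Bound

**Theorem 3.** *Let $1<c\le\infty$, $F\in\mathcal G(c,d)$ and $\Lambda=8+\big(p(2+8\ln p)\big)^\rho$. The toll*
$$\tau(y)=\int_0^1\frac{r}{1+1/d-r}\,T(ry)\,dr$$
*is nonnegative, leaves the tolled map monotone, and satisfies (3) with*
$$\Gamma=16\Lambda\ln p=O\big(d^{\rho}\ln^{1+\rho}(d+1)\big).$$
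*The implied constant is absolute.*

Without homogeneity, the argument of Lemma 4 on a single segment is unavailable. We integrate over a triangle instead.

Call a $C^2$ function $B(u,t)$ *$\rho$-concave* if
$$\begin{pmatrix}B_{uu}&\rho B_{ut}\\ \rho B_{ut}&B_{tt}\end{pmatrix}\preceq0.$$
The Hessians with this property form a convex cone containing the negative semidefinite matrices. We borrow this condition from work on Gaussian noise stability [11], [13]. The exponent $1/(1+\rho)$ used below is the one in Gaussian hypercontractivity. No result from that theory is needed.

**Lemma 7.** *Let $(P,Q)$ be nonnegative and $C^1$ on the triangle with vertices $(0,0)$, $(1,0)$, $(0,1)$, with Jacobian $J\in\mathcal A(c)$. Let $B$ be $\rho$-concave on $[0,\infty)\times[0,1]$, with $0\le B_u\le1$. Then*
$$B(P(0,1),1)-Q(0,1)\le B(P(1,0),0)+\int_0^1B_t(P(s,0),0)\,ds.$$

**Proof:** Put $f(s,t)=B_u(P(s,t),t)$ and $h(s,t)=B_t(P(s,t),t)$. Green's formula holds for the $C^1$ functions $f,h,Q$ by smooth approximation. With the boundary oriented counterclockwise, it gives
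$$\oint(f\,dQ-h\,ds)=\iint\big[B_{uu}\det J+B_{ut}(P_t-Q_s)+B_{tt}\big]\,ds\,dt.$$
The integrand is nonpositive, because (4) and $\rho$-concavity give
$$|B_{ut}(P_t-Q_s)|\le2\sqrt{B_{uu}B_{tt}\det J}\le|B_{uu}|\det J+|B_{tt}|.$$
We now bound the three boundary integrals from below.

From $(0,0)$ to $(1,0)$, $P$ is nondecreasing, so $f$ is nonincreasing. Integrating by parts and using $Q\ge0$ and $0\le f\le1$, we get $\int f\,dQ\ge-Q(0,0)$. This side contributes at least
$$-Q(0,0)-\int_0^1h(s,0)\,ds.$$

From $(1,0)$ to $(0,1)$, monotonicity makes $Q-P$ nondecreasing, and $ds=-dt$. Thus $f\,dQ-h\,ds\ge f\,dP+h\,dt$, which is the differential of $B(P,t)$. This side contributes at least
$$B(P(0,1),1)-B(P(1,0),0).$$

From $(0,1)$ to $(0,0)$, the contribution is $-\int_0^1fQ_t\,dt$. Since $Q_t\ge0$ and $f\le1$, this is at least $Q(0,0)-Q(0,1)$.

Adding the three bounds proves the lemma. □

**Proof of Theorem 3:** *Step 1: the function $B$.* Put
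$$\eta=\frac1{p(2+8\ln p)},\qquad a=\frac1{1+\rho},\qquad\varepsilon=\eta^{1+\rho},$$
and
$$V(u,t)=(ut+\varepsilon)^a+8\eta\ln(1+u/\eta).$$
Note that $V\ge\varepsilon^a=\eta$. With $\xi=ut$ and $M=a(\xi+\varepsilon)^{a-2}$, and using $1-a=\rho a$, we have
$$-V_{tt}=\rho aMu^2,\qquad-V_{uu}=\rho aMt^2+\frac{8\eta}{(u+\eta)^2},\qquad V_{ut}=M(a\xi+\varepsilon).$$
For $u\ge\eta$ it follows that
$$V_{uu}V_{tt}-\rho^2V_{ut}^2\ge2\eta\rho aM-\rho^2M^2\varepsilon(2a\xi+\varepsilon).$$
The right side is nonnegative, since $M\varepsilon(2a\xi+\varepsilon)\le2a\varepsilon(\xi+\varepsilon)^{a-1}\le2a\eta$. So $V$ is $\rho$-concave where $u\ge\eta$.

Choose a smooth convex function $g$ with $g=0$ on $(-\infty,0]$ and $g'=1$ on $[\eta,\infty)$. Then $0\le g'\le1$ and $g(r)\ge r-\eta$. Define
$$B=u-g(u-V).$$
Its Hessian is $g'\,\nabla^2V-g''\,\nabla(u-V)\nabla(u-V)^\top$, which vanishes unless $u>V\ge\eta$. Hence $B$ is $\rho$-concave everywhere.

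We have $B_u=1-g'+g'V_u\ge0$. Also $B_u\le1$, because $B$ is concave in $u$ and equals $u$ for $u\le\eta$. Since $V(1,1)\ge1$, we have $B(1,1)=1$. Finally, $B\le V+\eta$ and $\ln(1+r)\le\ln p+r/p$, so
$$B(u,0)\le\frac{1+8u}{p},\qquad B_t(u,0)\le V_t(u,0)\le\eta^{-\rho}u. \tag{14}$$

*Step 2: an inequality for $T$.* Let $(P,Q)$ be as in Lemma 7. If $P(0,1)>0$, apply the lemma to $(P,Q)/P(0,1)$ and use (14). The result is
$$\frac dp\,P(0,1)-Q(0,1)\le\frac8p\,P(1,0)+\eta^{-\rho}\int_0^1P(s,0)\,ds.$$
This also holds trivially if $P(0,1)=0$.

Given $x,y\ge0$, take $P=T(sx+ty+\delta\mathbf 1)^\top x$ and $Q=T(sx+ty+\delta\mathbf 1)^\top y$, and let $\delta\downarrow0$. The integral tends to $Z(x)$, and $T(x)^\top x\le pZ(x)$. We obtain
$$T(y)^\top\Big(\frac dp\,x-y\Big)\le\Lambda Z(x). \tag{15}$$

*Step 3: averaging along the ray.* Put $\lambda=p/d$, so that $\lambda^p\le4$. In (15), replace $x$ by $\lambda^2x$ and $y$ by $ry$. By (13),
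$$(\lambda-r)\,T(ry)^\top y+\lambda\,T(ry)^\top(x-y)\le16\Lambda Z(x).$$
Divide by $\lambda-r$ and integrate over $0\le r\le1$. Since
$$\int_0^1\frac{dr}{\lambda-r}=\ln p,\qquad\int_0^1\frac{\lambda\,T(ry)}{\lambda-r}\,dr=F(y)+\tau(y),$$
we obtain (3). The second identity also shows that the tolled map is monotone. □

### 4.3 Tightness of the Bound

**Theorem 4.** *Let $1<c\le\infty$. For all sufficiently large $d$, depending on $c$, none of (A), (B), (C) guarantees a factor smaller than*
$$\frac{d^{\rho}}{40\,(\ln d)^{1+\rho}}$$
*on $\mathcal G(c,d)$.*

**Proof:** We construct a seed through its map $T$, starting from two interacting queues.

For $s+t<1$, put $\xi_1=1-s-t$, $\xi_2=1-s$ and $E=(\xi_2/\xi_1)^\rho\ge1$. Let
$$T_0=(P_0,Q_0)=\Big(\frac E{\xi_1}+\frac E{\xi_2}-1,\ \frac E{\xi_1}\Big).$$
Then $P_0\ge Q_0\ge1$, and $P_0=Q_0$ at the origin. Differentiation gives
$$\nabla T_0=E\,D^\top\begin{pmatrix}1+\rho&-\rho\\ \rho&1-\rho\end{pmatrix}D,\qquad D=\begin{pmatrix}1/\xi_1&1/\xi_1\\ 1/\xi_2&0\end{pmatrix}.$$
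The middle matrix has determinant $1$, so $\nabla T_0\in\mathcal A(c)$ by Lemma 2.

To extend the map to the whole quadrant, put $\delta=4(\ln d)/d$ and $\nu=1-3\delta$. Let $\chi$ be a smooth nonincreasing function of $s+t$, equal to $1$ up to $1-2\delta$ and to $0$ from $1-\delta$ on, with $\chi'=O(1/\delta)$. Define
$$T=\chi T_0+\nabla\Phi,\qquad\Phi=\nu^{-p}\Big[(s+t)^p+\big((1+1/p)s+t\big)^p\Big].$$
The first component of $T$ is at least the second, with equality at the origin, and both are positive.

*Asymmetry.* Only the strip $1-2\delta\le s+t\le1-\delta$ needs checking. There $\|\nabla(\chi T_0)\|=O(\delta^{-3})=O(d^3)$. The sum of the outer products of $(1,1)$ and of $(1+1/p,1)$ has determinant $p^{-2}$ and trace at most $6$. So on the strip,
$$\nabla^2\Phi\succeq\tfrac1{12}(1+\delta)^{d-1}I=d^{4-o(1)}I.$$
Since $c>1$, we have $\nabla T\in\mathcal A(c)$ for large $d$.

*Growth.* The operator $s\partial_s+t\partial_t$, applied to $\ln(E/\xi_1)$ or $\ln(E/\xi_2)$, gives at most $2/\xi_1$. As $P_0\ge1$, applying it to $\ln P_0$ or $\ln Q_0$ gives at most $4/\xi_1$, which is at most $d$ on the support of $\chi$. Since $\chi$ is nonincreasing and $\nabla\Phi$ is homogeneous of degree $d$, we have $T(rx)\ge r^dT(x)$ for $0\le r\le1$. Integrating over $r$ gives the growth condition of Definition 3.

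*Gap.* The map $F(x)=\int_0^1T(rx)\,dr$ is therefore a seed in $\mathcal G(c,d)$. For large $d$, its total cost satisfies
$$z(\nu,0)\le\int_0^\nu\frac{2\,ds}{1-s}+4\le3\ln d,\qquad z(0,\nu)\ge\int_0^\nu\frac{dt}{(1-t)^{1+\rho}}\ge\frac1{13}\Big(\frac d{\ln d}\Big)^\rho.$$
After scaling flows by $\nu$, the gap is at least the stated factor.

In a lift of order $1$, the gradients $\nabla\sigma$ and $\nabla\mu$ are constant along rays. So lifting commutes with the passage between $F$ and $T$, and so does forming assemblies. Both operations preserve the growth condition. By Lemmas 2 and 5, all these costs lie in $\mathcal G(c,d)$, and Lemma 6 applies. □

## 5 Marginal Cost Tolls

Under the marginal cost toll users face $\nabla Z$. The system optimum is then an equilibrium, but so is every other stationary point of $Z$ on $K$. We show that these points can be far worse than the untolled equilibrium.

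**Theorem 5.** *Let $1<c\le\infty$, and consider two parallel arcs with unit demand.*

*(i) Put*
$$\omega=\begin{cases}c^2&\text{if }c^2\le2,\\ 4(1-1/c^2)&\text{if }c^2>2.\end{cases}$$
*For every integer $d\ge1$, there is a polynomial map in $\mathcal H(c,d)$ with nonnegative coefficients for which the marginal cost toll has an equilibrium of cost at least $(\omega^d/4)Z_s$. If $\omega^d>4$, the untolled equilibrium is unique, and the tolled one costs at least $\omega^d/4$ times as much.*

*(ii) Let $d\ge1$, and let $a,b$ be real with $a\ne0$. The rule $\tau=a\,\nabla F(x)^\top x+b\,\nabla F(x)x$ has no finite guarantee on the members of $\mathcal H(c,d)$ that are smooth off the origin.*

**Proof:** Given a term $(P,Q)$ with total cost $z$, and $\theta>0$, consider the arc costs
$$F_1(x)=P(x_1,\theta x_2),\qquad F_2(x)=\theta\,Q(x_1,\theta x_2).$$
They form a term of the same degree, with $Z(x)=z(x_1,\theta x_2)$.

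*(i)* Put $\eta=\min(2\rho^2,1)$ and $q=\eta^2/(4\rho^2)$, so that $1-\eta+q=1/\omega$. Take
$$P=(s+t)^d-(\eta-q)s^d,\qquad Q=(s+t)^d-\eta s^d.$$
All coefficients are nonnegative. With $X=d(s+t)^{d-1}$ and $Y=d\,s^{d-1}\le X$, the Jacobian is
$$\begin{pmatrix}X-(\eta-q)Y&X\\ X-\eta Y&X\end{pmatrix}.$$
Its determinant is $qXY$, and its off-diagonal entries differ by $\eta Y$. So (4) holds.

At $y=(1,0)$ we have $Z(y)=1/\omega$ and $\nabla Z(y)=\big(p/\omega,\ \theta(p-\eta)\big)$. Choose $\theta=p/(\omega(p-\eta))$. The two marginal costs then agree, so $y$ is a tolled equilibrium. Since $Z(0,1)=\theta^p$,
$$\frac{Z(1,0)}{Z(0,1)}=\omega^d\Big(1-\frac\eta p\Big)^p\ge\frac{\omega^d}4.$$
If this ratio exceeds $1$, then $\theta<1$. As $P\ge Q$ and $P>0$, we get $F_2<F_1$ at every feasible flow. So $(0,1)$ is the unique untolled equilibrium.

*(ii)* For $k>0$, define a homogeneous map of degree $d$ through Lemma 3 by
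$$v=-e^{-ku},\qquad\varphi(0)=0,\qquad\varphi'=pv+\operatorname{sign}(a)\,\rho\sqrt k\,e^{-ku/2}.$$
It is nonnegative because $-1\le v\le0$, and it satisfies (5). Also $|\varphi|\le p/k+2/\sqrt k$.

At $(1,0)$ we have $P=1$, $Q=0$ and $\partial_tz=p+\varphi'(0)=\operatorname{sign}(a)\rho\sqrt k$. The toll equals $a(\nabla Z-F)+bdF$. So the two tolled costs at $(1,0)$ are $1+(a+b)d$ and $\theta|a|\rho\sqrt k$.

For fixed $\theta$ and large $k$, the flow $(1,0)$ is therefore an equilibrium, of cost $1$. The cost of $(0,1)$ tends to $\theta^p$ as $k\to\infty$, and $\theta>0$ is arbitrary. □

**Example:** For $d=4$ and $c^2=4$, part (i) gives $\theta=5/12$ and
$$F_1=(x_1+\theta x_2)^4-\tfrac23x_1^4,\qquad F_2=\theta\big[(x_1+\theta x_2)^4-x_1^4\big].$$
Without tolls, and also under the transposed toll, all traffic uses arc 2. Marginal cost tolls create an equilibrium on arc 1 that is more than $26$ times as costly.

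Two gaps remain. We have not determined the exact optimal constant for polynomial costs, and Theorems 3 and 4 differ by logarithmic factors.
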